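\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\begin{document}
\title[Sharp stability of inverse design for fragmentation]{Sharp stability of inverse design with nonnegative data in a multiple fragmentation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately the final state of the linear multiple fragmentation equation determines the initial state, both measured in the mass norm. The fragmentation rate is asymptotic to a positive power of the size. The breakage function need not be smooth or self-similar, but it satisfies a H\"older-type bound on the mass of very small and very large fragments. For signed data the problem has no modulus of continuity. We prove that nonnegativity alone restores stability, with no a priori bound on the competing datum. The estimate is Lipschitz at data with bounded support and H\"older at data that decay exponentially in the fragmentation rate. Under additional pointwise conditions on the breakage function and the datum we prove matching lower bounds, which identify the exact H\"older exponent. The main tool is a family of uniformly bounded spectral cutoffs for the fragmentation operator, which also gives an inversion formula. Finally, for a weighted quadratic cost and under a pointwise bound on the breakage function, we obtain convergence rates for the adjoint-based gradient method projected onto nonnegative densities. Without the projection, the method started from zero converges at best logarithmically for uniform binary breakage with rate $x^\alpha$, $2/\alpha\notin\mathbb N$, even for bounded nonnegative data with bounded support.
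\end{abstract}

\maketitle

\section{Introduction}
Milling, the break-up of droplets and the degradation of polymers all turn a given size distribution into a finer one. In such processes the product is often known, by measurement or by specification, and the feed is sought. The product is never known exactly, so one needs to know how much an error in it can change the feed.

Let $f(x,t)$ be the number density of particles of size $x>0$ at time $t\ge0$. The linear multiple fragmentation equation is
\begin{align}\label{eq}
\frac{\partial f(x,t)}{\partial t}=\int_x^\infty b(x,y)S(y)f(y,t)\dd y-S(x)f(x,t),\qquad f(x,0)=f_0(x).
\end{align}
The fragmentation rate $S$ and the breakage function $b$ are nonnegative and measurable, and
\begin{align}\label{mass}
b(x,y)=0\quad\text{for } x\ge y,\qquad \int_0^y x\,b(x,y)\dd x=y .
\end{align}
We work in the space $X_1$ of densities with finite mass norm $\|f\|_1:=\int_0^\infty x|f(x)|\dd x$, with positive cone $X_1^+$. The solution of \eqref{eq} is written $G(t)f_0$.

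The forward problem is well understood, through explicit solutions \cite{ZM}, probabilistic methods \cite{Fil,Ber} and semigroup theory \cite{BLL}. Work on inverse problems has mainly concerned the identification of $S$ and $b$ \cite{DET1,DET2}. For models with coagulation, the initial density is reconstructed in \cite{LTN} from boundary observations in the presence of size diffusion, and the coagulation rate is used as a control in \cite{Sar}.

The inverse design problem for \eqref{eq} was formulated by Das \cite{Das}: given $T>0$ and a target $f^*$, find $f_0\ge0$ with $G(T)f_0=f^*$. He minimizes the quadratic misfit at time $T$ by gradient descent, computing the gradient from the adjoint equation
\begin{align}\label{adj}
\frac{\partial\varphi(x,t)}{\partial t}=S(x)\varphi(x,t)-S(x)\int_0^x b(y,x)\varphi(y,t)\dd y ,
\end{align}
and tests the method on two benchmark problems. By analogy with diffusion he expects the reconstruction to be unstable. No stability estimate for the inverse problem and no convergence proof for the iteration are given there.

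The closest general result that we know is the analyticity of the fragmentation semigroup in spaces with higher moments, due to Banasiak and Lamb \cite{BL} and Banasiak \cite[Theorem 2.2]{Ban}. It implies backward uniqueness in those spaces. By the classical argument of \cite{KP} it also gives H\"older estimates at intermediate times for solutions that obey an a priori bound. The exponent in these estimates tends to zero at $t=0$, which is the time of interest in inverse design.

This leads to the following question: \emph{if a nonnegative initial state, about which nothing else is known, reproduces $G(T)f_0$ up to an error $\epsilon$, how far can it be from $f_0$?} We therefore study
\begin{align}\label{omega}
\omega(\epsilon;f_0):=\sup\big\{\|g-f_0\|_1:\ g\in X_1^+,\ \|G(T)g-G(T)f_0\|_1\le\epsilon\big\},\qquad f_0\in X_1^+ .
\end{align}
Our main result is an inequality in which only the negative part $h_-=\max(-h,0)$ of the unknown has to be controlled. Suppose that $S(x)\sim x^\alpha$ with $\alpha>0$ and that breakage is non-degenerate, in the sense of assumptions $H_1$ and $H_2$ in Section~\ref{S2}. Let $\rho\in(0,1]$ be the largest relative size of a fragment, defined in \eqref{rho}. Then for each $0<\theta<\rho$,
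\begin{align}\label{intro}
\|h\|_1\le C\Big(e^{T(L/\theta)^\alpha}\|G(T)h\|_1+\int_L^\infty x\,h_-(x)\dd x\Big)
\end{align}
for all real $h\in X_1$, all $T>0$ and all large $L$. If $h=g-f_0$ with $g,f_0\ge0$, then $h_-\le f_0$. Hence $\omega$ is controlled by the tail of $f_0$ alone.

The use of a sign constraint as a stabilizer goes back at least to John's work on the backward heat equation \cite{John}. It also underlies results on nonnegative least squares and on super-resolution \cite{SH,MC}; see \cite{CKR} for a survey of regularization under such constraints. Our proofs use the tagged fragment \cite{Fil,Ber} and the functional calculus of Dyn'kin \cite{Dyn} and Helffer and Sj\"ostrand \cite{HS}. For Volterra perturbations of multiplication operators on a bounded interval, a non-analytic calculus was developed by Kantorovitz \cite{Kan}. Here we need bounds that are uniform over all scales, for an unbounded operator with measurable coefficients.

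\subsection{Contributions and organization of the work}
Assumptions $H_1$ and $H_2$ are in force in all of the following.
\begin{itemize}
\item In Section~\ref{S2} we state the assumptions and estimate the resolvent of the fragmentation operator up to its spectrum.

\item In Section~\ref{S3} we construct uniformly bounded spectral cutoffs and derive an inversion formula on $X_1$. Every target with $\int e^{ax^\alpha}x|f^*|\dd x<\infty$ for some $a>T$ is reached from a signed datum, however rough the target is. The threshold $T$ cannot be lowered.

\item In Section~\ref{S4} we prove \eqref{intro}. We show that it fails for $\theta>\rho$ if no fragment exceeds the relative size $\rho$, which is automatic when $\rho=1$ or $b$ is self-similar. The problem is Lipschitz stable at every nonnegative datum with bounded support. At a datum with tail $e^{-ax^\alpha}$ it is H\"older stable with every exponent below $a\rho^\alpha/(a\rho^\alpha+T)$. This value is exact under the same condition on $\rho$, a pointwise upper bound on $b$ and a local lower bound on $f_0$.

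\item In Section~\ref{S5} we assume that $xb(x,y)$ is bounded, as in \cite{Das}, and study the adjoint-based method for a weighted quadratic cost. After $k$ projected steps with noise level $\delta$, the error is at most $\omega(2\delta+Ck^{-1/2};f_0)$. For $b=2/y$, $S=x^\alpha$ and $2/\alpha\notin\mathbb N$, the unprojected method started from zero has error at least $c(\log k)^{-3/\alpha}$. This holds with exact data, for every nonzero $f_0\ge0$ in the weighted space that has a finite fourth moment.

\item In Section~\ref{S6} we evaluate the results for the two benchmarks of \cite{Das} and for a cubic rate.
\end{itemize}

\section{Resolvent estimates for the forward problem}\label{S2}
We make the following standing assumptions.
\begin{enumerate}
\item[$H_1$.] There are $\alpha,S_0>0$ such that $S(x)\le S_0x^\alpha$ for all $x>0$, and $S(x)/x^\alpha\to1$ as $x\to\infty$.
\item[$H_2$.] There are $b_0\ge1$ and $\gamma\in(0,1]$ such that, for all $y>0$ and $0<\delta<1$,
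\[
\int_0^{\delta y}x\,b(x,y)\dd x+\int_{(1-\delta)y}^{y}x\,b(x,y)\dd x\le b_0\,\delta^\gamma y .
\]
\end{enumerate}
Any other positive limit in $H_1$ is reduced to $1$ by rescaling time. Assumption $H_2$ holds, for example, if $b(x,y)\le Cy^{-1}(x/y)^{\nu}(1-x/y)^{\nu'}$ with $\nu>-2$ and $\nu'>-1$. We set
\begin{align}\label{rho}
\rho:=\sup\Big\{\theta\in(0,1):\ \liminf_{y\to\infty}\frac1y\int_{\theta y}^y x\,b(x,y)\dd x>0\Big\},
\end{align}
which is positive by $H_2$. For a self-similar function $b(x,y)=y^{-1}\phi(x/y)$, it is the right end of the essential support of $\phi$.

Two further assumptions are used only where they are mentioned.
\begin{enumerate}
\item[$H_3$.] There are $\bar b>0$ and $\sigma\in[0,1]$ such that $b(x,y)\le\bar b\,x^{\sigma-1}y^{-\sigma}$ for $0<x<y$.
\item[$H_4$.] For every $y>0$, $b(x,y)=0$ for almost every $x>\rho y$.
\end{enumerate}
Assumption $H_3$ implies $xb(x,y)\le\bar b$, and hence $H_2$. Its weakest form, $\sigma=0$, is the hypothesis on $b$ in \cite{Das}. Assumption $H_4$ is automatic if $\rho=1$ or if $b$ is self-similar.

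We write $\beta:=2/\gamma$ and $\bar S(R):=\sup_{0<x\le R}S(x)$. By $H_1$,
\begin{align}\label{Sasym}
\bar S(R)\sim R^\alpha\quad\text{and}\quad\inf_{x>R}S(x)\sim R^\alpha\qquad\text{as }R\to\infty .
\end{align}
The letters $C$ and $c$ denote positive constants that may change from line to line.

Let $X^R$ be the subspace of $X_1$ of functions that vanish on $(R,\infty)$. Complex values are allowed in spectral arguments. Put
\[
Pf(x):=\int_x^\infty b(x,y)f(y)\dd y,\qquad B:=S-PS ,
\]
so that \eqref{eq} reads $\partial_tf=-Bf$. The operator $B$ is bounded on each $X^R$. There $G(t)=e^{-tB}$ is positive and conserves mass, so it extends by density to a strongly continuous contraction semigroup on $X_1$. This is the usual fragmentation semigroup \cite{BLL}.

\subsection{Prior estimates for the tagged fragment}
By \eqref{mass}, $x\mapsto xb(x,y)/y$ is a probability density on $(0,y)$. Let $Y_0>Y_1>\cdots$ be the Markov chain with this transition density. We write $\Pp_y$ and $\E_y$ when $Y_0=y$. Let $Z_t$ be the process that visits $Y_0,Y_1,\dots$ in turn and stays at $Y_n$ for an exponential time of rate $S(Y_n)$. For $f\in X_1^+$ and measurable $w\ge0$,
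\begin{align}\label{tag}
\int_0^\infty w\,x\,Pf\dd x=\int_0^\infty\E_y[w(Y_1)]\,yf(y)\dd y,\qquad
\int_0^\infty w\,x\,G(t)f\dd x=\int_0^\infty\E_y[w(Z_t)]\,yf(y)\dd y .
\end{align}
The first identity is Fubini's theorem. The second follows from it by iterating Duhamel's formula on $X^R$, the $n$-th term corresponding to $n$ jumps before time $t$, and then letting $R\to\infty$.

\begin{Lemma}\label{L1}
The expected number of visits of $(Y_n)$ to $(r,2r]$ is bounded uniformly in $r$ and $Y_0$. In particular $Y_n\to0$ almost surely. Moreover, let $w\ge0$ vanish on $(0,r]$ and satisfy $w\le M_j$ on $I_j:=(2^jr,2^{j+1}r]$ for $j\ge0$. Then
\begin{align}\label{prod}
\sup_{y>0}\ \E_y\prod_{n\ge0}\big(1+w(Y_n)\big)\le\exp\Big(C\sum_{j\ge0}\big(M_j+M_j^\beta\big)\Big),
\end{align}
where $C$ depends only on $b_0$ and $\gamma$.
\end{Lemma}

\begin{proof}
Let $N$ be the number of visits to $(r,2r]$. To bound it we may assume, by the strong Markov property, that $Y_0\in(r,2r]$. If $N>n\ge1$, then $\sum_{k=1}^n\log(Y_{k-1}/Y_k)<1$, so at least $n/2$ of the terms are at most $2/n$. By $H_2$, each term is that small with probability at most $b_0(2/n)^\gamma$, conditionally on the past. Summing over the possible sets of indices gives
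\[
\Pp_y(N>n)\le2^n\big(b_0(2/n)^\gamma\big)^{n/2}=\big(C_1n^{-1/\beta}\big)^n .
\]
This proves the first two assertions.

Since $(u/n)^n\le e^u$ for $u\ge0$, we have $(2MC_1n^{-1/\beta})^n\le2^{-n}\exp\big((4MC_1)^\beta/\beta\big)$. Hence, for $M\ge1$,
\[
\E_y(1+M)^N\le1+\sum_{n\ge0}(2M)^{n+1}\Pp_y(N>n)\le\exp(CM^\beta).
\]
For $0\le M\le1$, convexity in $M$ gives $\E_y(1+M)^N\le1+M\,\E_y2^N\le e^{CM}$.

The product in \eqref{prod} is at most $\prod_j(1+M_j)^{N_j}$, where $N_j$ counts the visits to $I_j$. When the chain first enters $(0,2^{j+1}r]$, all $N_i$ with $i>j$ are already determined. We apply the strong Markov property at this time, successively for $j=0,1,2,\dots$, and obtain \eqref{prod}.
\end{proof}

The next lemma shows that large particles leave a trace at every smaller scale above a fixed size, uniformly in how large they are.

\begin{Lemma}\label{L2}
Let $0<\theta<\rho$. There are $c_0,R_0>0$ such that, for $R\ge R_0$, $t\ge0$ and $f\in X_1^+$,
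\[
\int_{\theta R}^\infty x\,G(t)f\dd x\ge c_0\,e^{-t\bar S(R)}\int_R^\infty xf\dd x .
\]
\end{Lemma}

\begin{proof}
Let $y>R$ and $\Lambda>1$. By $H_2$ and Lemma~\ref{L1}, the probability that the chain jumps from $(\Lambda R,\infty)$ directly into $(0,R]$ is at most
\[
b_0\,\E_y\sum_{n\ge0}(R/Y_n)^\gamma\one_{\{Y_n>\Lambda R\}}\le C\sum_{j\ge0}(2^j\Lambda)^{-\gamma}.
\]
Fix $\Lambda$ so that this is at most $1/2$. The chain then visits $(R,\Lambda R]$ with probability at least $1/2$.

By \eqref{rho} there are $p,R_0>0$ with $\Pp_x(Y_1>\theta x)\ge2p$ for $x\ge R_0$. By $H_2$ there is $q<1$ with $\Pp_x(Y_1>qx)\le p$. Thus $\Pp_x(\theta x<Y_1\le qx)\ge p$ for $x\ge R_0$. Choose $n_0$ with $q^{n_0}\Lambda\le1$. Starting in $(R,\Lambda R]$, with probability at least $p^{n_0}$ every step up to the entrance into $(0,R]$ has its ratio in $(\theta,q]$. The entrance point then lies in $(\theta R,R]$.

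The process $Z$ stays at that point longer than $t$ with probability at least $e^{-t\bar S(R)}$. Therefore $\Pp_y(Z_t>\theta R)\ge\frac12p^{n_0}e^{-t\bar S(R)}$ for all $y>R$, and \eqref{tag} completes the proof.
\end{proof}

\subsection{Estimate of the resolvent}
Put $Q_z:=PS(S-z)^{-1}$. The factorization $B-z=(I-Q_z)(S-z)$ leads to the series
\begin{align}\label{neu}
(B-z)^{-1}f=\sum_{n\ge0}(S-z)^{-1}Q_z^nf .
\end{align}

\begin{Proposition}\label{P1}
The spectrum of $B$ on $X^R$ is contained in $[0,\bar S(R)]$, and \eqref{neu} holds for $f\in X^R$ and $z$ outside this interval. Moreover, there are $C,\lambda_0>0$, independent of $R$, with the following property. If $\lambda\ge\lambda_0$, $\lambda\le|z|\le5\lambda$ and $d:=\lambda^{-1}\dist(z,[0,\infty))>0$, then
\begin{align}\label{res}
\sum_{n\ge0}\big\|(S-z)^{-1}Q_z^nf\big\|_1\le\frac4\lambda\exp\big(Cd^{-\beta}\big)\|f\|_1,\qquad f\in X^R .
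\end{align}
\end{Proposition}

\begin{proof}
Let $z\notin[0,\bar S(R)]$ and $\lambda\le|z|\le5\lambda$, and put $m:=S/|S-z|$ on $(0,R]$. By \eqref{tag}, the left-hand side of \eqref{res} is at most $\lambda^{-1}\|f\|_1\sup_{y\le R}\E_y\Sigma$, where
\[
\Sigma:=\sum_{n\ge0}\frac{\lambda}{|S(Y_n)-z|}\prod_{k<n}m(Y_k).
\]
Define $r$ by $S_0r^\alpha=\lambda/3$, and let $w:=5\lambda/|S-z|$ on $(r,R]$ and $w:=0$ elsewhere. On $(r,R]$ we have $m\le1+w$ and $\lambda/|S-z|\le w$. On $(0,r]$ we have $m\le1/2$ and $\lambda/|S-z|\le3/2$. Let $N$ be the first index with $Y_N\le r$, and put $W:=\prod_n(1+w(Y_n))$. Then
\begin{align}\label{tel}
\Sigma\le\sum_{n<N}w(Y_n)\prod_{k<n}\big(1+w(Y_k)\big)+\frac32\,W\sum_{n\ge N}2^{N-n}=(W-1)+3W\le4W .
\end{align}

The function $w$ is bounded and has bounded support, so $\sup_y\E_yW<\infty$ by Lemma~\ref{L1}. Since $S-z$ is bounded on $(0,R]$, it follows that $\sum_n\|Q_z^nf\|_1\le C_{z,R}\|f\|_1$. Thus $I-Q_z$ is invertible on $X^R$. Taking $\lambda=|z|$ proves the first assertion.

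For the second, choose $\lambda_0$ such that $S(x)\ge x^\alpha/2$ whenever $x^\alpha\ge20\lambda_0$. If $x^\alpha\ge20\lambda$, then $|S(x)-z|\ge x^\alpha/4$ and $w(x)\le20\lambda x^{-\alpha}$. For the remaining $x$ we use $w(x)\le5/d$. As $d\le5$, both cases give $w(x)\le100\,d^{-1}\lambda x^{-\alpha}$. We may therefore take $M_j=300S_0d^{-1}2^{-j\alpha}$ in \eqref{prod}. This yields $\E_yW\le\exp(Cd^{-\beta})$, and \eqref{tel} gives \eqref{res}.
\end{proof}

\section{Derivation of the inversion formula}\label{S3}
The bound \eqref{res} grows faster than any power near the spectrum, but it has the same form at every scale $\lambda$. We use it to build cutoffs from Gevrey functions.

\subsection{Spectral cutoffs}
Fix $\eta\in(0,1]$ and an even function $\vartheta\in C_c^\infty(-2,2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$. For $z=\xi+i\zeta$ we write $\bar\partial=\frac12(\partial_\xi+i\partial_\zeta)$. The following extension lemma is classical (compare \cite{Dyn}), and we include its short proof.

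\begin{Lemma}\label{L3}
There is $\tilde\chi\in C^1(\mathbb C)$ with $\tilde\chi(\bar z)=\overline{\tilde\chi(z)}$, equal to $1$ for $\xi\le1$ and to $0$ for $\xi\ge1+\eta$, such that $|\bar\partial\tilde\chi(z)|\le C\exp(-c|\zeta|^{-2\beta})$.
\end{Lemma}

\begin{proof}
Let $s:=1/(2\beta)$. The Gevrey class of order $1+s$ contains cutoff functions \cite[Theorem 1.3.5]{Hor}. So there are $D\ge1$ and a real function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[1+\eta,\infty)$, with $|\chi^{(k)}|\le D^{k+1}k!\,k^{sk}$ for all $k$. Put $\vartheta_k(\zeta):=\vartheta(8Dk^s\zeta)$ and
\[
\tilde\chi(z):=\sum_{k\ge0}\chi^{(k)}(\xi)\frac{(i\zeta)^k}{k!}\vartheta_k(\zeta).
\]
For $k\ge1$ we have $|\zeta|\le(4Dk^s)^{-1}$ on the support of $\vartheta_k$. Hence the $k$-th term and its first derivatives are $O(2^{-k})$, and
\[
2\bar\partial\tilde\chi=\sum_{k\ge0}\frac{(i\zeta)^k}{k!}\Big[\chi^{(k+1)}(\xi)\big(\vartheta_k-\vartheta_{k+1}\big)(\zeta)+i\chi^{(k)}(\xi)\vartheta_k'(\zeta)\Big].
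\]
The $k$-th term of this series is also $O(2^{-k})$, and it vanishes unless $k+1\ge(8D|\zeta|)^{-2\beta}$. The estimate follows.
\end{proof}

\begin{Proposition}\label{P2}
Let $\eta\in(0,1]$. For $\lambda\ge\lambda_0$ and $t\ge0$ there are bounded real operators $\RR_\lambda(t)$ on $X_1$ that commute with the semigroup $G$ and have the following properties. Here $\Pi_\lambda:=\RR_\lambda(0)$, and $C$ is independent of $\lambda$ and $t$.
\begin{enumerate}
\item[(a)] $\RR_\lambda(t)G(t)=\Pi_\lambda$ and $\|\RR_\lambda(t)\|\le Ce^{(1+\eta)\lambda t}$.
\item[(b)] If $\bar S(R)<\lambda$, then $\Pi_\lambda f=f$ for all $f\in X^R$.
\item[(c)] $\|(I-\Pi_\lambda)G(t)\|\le Ce^{-\lambda t}$.
\item[(d)] If $\inf_{x>R}S(x)>(1+\eta)\lambda$, then $\Pi_\lambda f\in X^R$ for all $f\in X_1$.
\end{enumerate}
\end{Proposition}

\begin{proof}
For $\Phi\in C^1_c(\mathbb C)$ define, on $X^R$,
\begin{align}\label{HS}
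\Phi(B):=\frac1\pi\int_{\mathbb C}\bar\partial\Phi(z)\,(B-z)^{-1}\dd\xi\dd\zeta ,
\end{align}
whenever the integral converges absolutely. Since $B$ is bounded on $X^R$, two rules follow from Stokes' formula. First, if $\Phi$ equals a constant $a$ near $[0,\bar S(R)]$, then \eqref{HS} reduces to a Cauchy integral around the spectrum and $\Phi(B)=aI$. Second, if $g$ is entire, then $(g\Phi)(B)=g(B)\Phi(B)$. Indeed, $(g(z)-g(B))(B-z)^{-1}$ is entire in $z$, so its integral against $\bar\partial\Phi$ vanishes.

Put
\[
F(z):=\tilde\chi(z)\,\vartheta(\zeta)\,\vartheta(\min(\xi,0)),\qquad F_1(z):=\big(\tilde\chi(z/2)-\tilde\chi(z)\big)\vartheta(\zeta).
\]
The function $F$ equals $1$ on $[-1,1]^2$ and is supported in $[-2,1+\eta]\times[-2,2]$. The function $F_1$ is supported in $[1,4]\times[-2,2]$. Thus $\bar\partial F$ and $\bar\partial F_1$ are supported in $\{1\le|z|\le5\}$, and Lemma~\ref{L3} gives
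\begin{align}\label{dbar}
|\bar\partial F(z)|+|\bar\partial F_1(z)|\le C\exp\big(-c\dist(z,[0,\infty))^{-2\beta}\big).
\end{align}

Let $\RR_\lambda(t)$ be the operator \eqref{HS} for $\Phi(z)=e^{tz}F(z/\lambda)$. The decay in \eqref{dbar} dominates the growth in \eqref{res}, and the powers of $\lambda$ cancel when $z$ is replaced by $\lambda z$. Hence $\|\RR_\lambda(t)\|\le Ce^{(1+\eta)\lambda t}$ on $X^R$, uniformly in $R$. The definitions for different $R$ are consistent, so the operator extends to $X_1$ and commutes with $G$. It is real because $F(\bar z)=\overline{F(z)}$. The second rule gives (a) and the first gives (b).

If $\lambda t\le1$, then (c) follows from (a). Let $\lambda t>1$. We have $F(z/2)-F(z)=F_1(z)$ near $[0,\infty)$. By the two rules, for $\mu\ge\lambda_0$ the operator $(\Pi_{2\mu}-\Pi_\mu)G(t)$ is given by \eqref{HS} with $\Phi(z)=e^{-tz}F_1(z/\mu)$. Its norm is therefore at most $Ce^{-\mu t}$. On $X^R$ we have $\Pi_{2^j\lambda}=I$ for large $j$, by (b). Summing over $\mu=2^j\lambda$ gives
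\[
\|(I-\Pi_\lambda)G(t)\|\le C\sum_{j\ge0}e^{-2^j\lambda t}\le Ce^{-\lambda t},
\]
on each $X^R$ and hence on $X_1$.

To prove (d) we may assume that $f$ has bounded support. The restriction to $(R,\infty)$ of each term of \eqref{neu} involves $(S(x)-z)^{-1}$ only for $x>R$. It is therefore holomorphic in the half-plane $\xi<\inf_{x>R}S(x)$, which contains the support of $F(\cdot/\lambda)$. Its contribution to \eqref{HS} vanishes. Integration term by term is justified by \eqref{res} and \eqref{dbar}.
\end{proof}

Take $\lambda=(1+\eta)^{-2}R^\alpha$ in (c) and (d), with $\eta$ small, and use \eqref{Sasym}. For every $a_0\in(0,1)$ we obtain $C$ and $R_1$ such that
\begin{align}\label{tail}
\int_R^\infty x\,|G(t)f|\dd x\le Ce^{-a_0tR^\alpha}\|f\|_1\qquad\text{for all } R\ge R_1,\ t\ge0,\ f\in X_1 .
\end{align}

\subsection{Reachable targets}
\begin{Theorem}[Inversion theorem]\label{T1}
Assume $H_1$ and $H_2$, and let $T>0$ and $f^*\in X_1$.
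\begin{enumerate}
\item[(i)] The equation $G(T)f_0=f^*$ has a solution $f_0\in X_1$ if and only if $\RR_\lambda(T)f^*$ converges in $X_1$ as $\lambda\to\infty$. The solution is then unique and equals the limit.
\item[(ii)] If $\int_0^\infty e^{ax^\alpha}x|f^*|\dd x<\infty$ for some $a>T$, then a solution exists, though it may change sign. Conversely, if a solution exists, then this integral is finite for every $a<T$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By (a), (b) and density, $\Pi_\lambda\to I$ strongly. Assertion (i) now follows from $\RR_\lambda(T)G(T)=G(T)\RR_\lambda(T)=\Pi_\lambda$.

For (ii), choose $\eta$ with $(1+\eta)^3T\le a$. Put $r_j^\alpha:=(1+\eta)^jr_0^\alpha$ and $\lambda_j':=(1+\eta)r_j^\alpha$, with $r_0$ so large that $\lambda'_j\ge\lambda_0$ and $\bar S(r_j)<\lambda'_j$ for all $j\ge0$. Split $f^*$ into its restrictions $f_j^*$ to $(0,r_0],(r_0,r_1],(r_1,r_2],\dots$. By (a) and (b), $G(T)\RR_{\lambda'_j}(T)f_j^*=f_j^*$, and
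\[
\|\RR_{\lambda'_j}(T)f_j^*\|_1\le Ce^{a r_{j-1}^\alpha}\|f_j^*\|_1\qquad\text{for } j\ge1 .
\]
Hence $\sum_j\RR_{\lambda'_j}(T)f_j^*$ converges in $X_1$ to a solution. The converse follows from \eqref{tail} with $a_0T>a$.
\end{proof}

\section{Stability of the inverse design problem}\label{S4}
We now prove the main result. The final state at time $T$ controls $\Pi_\lambda h$. To control the rest, we examine the solution at an auxiliary time of order $1/\lambda$. At that time the trace left by positive mass at large sizes exceeds the error made by the cutoff.

\begin{Theorem}[One-sided stability estimate]\label{T2}
Assume $H_1$ and $H_2$, and let $0<\theta<\rho$. There are $C,L_0>0$, depending only on $S$, $b$ and $\theta$, such that for all $T>0$, $L\ge L_0$ and real $h\in X_1$,
\begin{align}\label{main}
\|h\|_1\le C\Big(e^{T(L/\theta)^\alpha}\|G(T)h\|_1+\int_L^\infty x\,h_-(x)\dd x\Big).
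\end{align}
\end{Theorem}

\begin{proof}
Fix $\theta_1\in(\theta,\rho)$ and $\eta\in(0,1]$ with $(1+\eta)^2\theta^\alpha\le\theta_1^\alpha$. Put $R:=L/\theta_1$ and $\lambda:=(1+\eta)R^\alpha$, so that $(1+\eta)\lambda\le(L/\theta)^\alpha$. We take $L_0$ so large that, for $L\ge L_0$, we have $\lambda\ge\lambda_0$ and $\bar S(R)\le(1+\eta/2)R^\alpha$, and Lemma~\ref{L2} applies with $\theta_1$. Define
\[
E:=e^{T(L/\theta)^\alpha}\|G(T)h\|_1,\qquad U:=\int_R^\infty x\,h_+\dd x,\qquad V:=\int_L^\infty x\,h_-\dd x .
\]

By Proposition~\ref{P2}(a), $\|\Pi_\lambda h\|_1\le CE$. By (b), $(I-\Pi_\lambda)h=(I-\Pi_\lambda)(h\one_{(R,\infty)})$, and $\|h\one_{(R,\infty)}\|_1\le U+V$. Together with (c), this gives a constant $C_1$ such that
\begin{align}\label{up}
\|G(t)h\|_1\le C_1E+C_1e^{-\lambda t}(U+V)\qquad\text{for all }t\ge0 .
\end{align}
The case $t=0$ shows that it suffices to prove $U\le C(E+V)$.

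Since $Z_t$ is nonincreasing, \eqref{tag} gives $\int_L^\infty xG(t)h_-\dd x\le V$. Applying Lemma~\ref{L2} to $h_+$, we obtain
\begin{align}\label{low}
\|G(t)h\|_1\ge\int_L^\infty x\,G(t)h\dd x\ge c_0e^{-t\bar S(R)}U-V .
\end{align}
Choose $M>0$ with $C_1e^{-M\eta/2}\le c_0/2$, and compare \eqref{up} and \eqref{low} at $t=M/R^\alpha$. This yields
\[
\frac{c_0}2e^{-M(1+\eta/2)}\,U\le\Big(c_0e^{-M(1+\eta/2)}-C_1e^{-M(1+\eta)}\Big)U\le C_1E+(1+C_1)V .
\]
The number $M$ does not depend on $T$, $L$ or $h$, so the proof is complete.
\end{proof}

\begin{Remark}
Some restriction on the production of small fragments is necessary. Let $f_0\ge0$ have unit mass and support in $(0,1)$, and suppose that $b(x,y)=yf_0(x)$ for $y>1$, which violates $H_2$. Let $g_n\ge0$ have unit mass and support in $(n,n+1)$. A tagged fragment started from $g_n$ first jumps at a time that tends to zero in probability, and it then has the law $xf_0\dd x$. Hence $G(T)g_n\to G(T)f_0$ in $X_1$, although $\|g_n-f_0\|_1=2$.
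\end{Remark}

\subsection{Optimality of the estimate}
\begin{Theorem}[Optimality]\label{T3}
Assume $H_1$, $H_2$ and $H_4$, and let $\theta>\rho$. There are $C,L_0>0$ such that for each $L\ge L_0$ there is a real $h_L\in X_1$ with
\begin{align}\label{opt}
\|h_L\|_1=1,\qquad h_L\ge0\ \text{ on }(L,\infty),\qquad\|G(T)h_L\|_1\le Ce^{-T(L/\theta)^\alpha}\ \text{ for all }T>0 .
\end{align}
If $H_3$ also holds, then in addition $|h_L(x)|\le CL^{-1-\sigma}x^{\sigma-1}$ almost everywhere.
\end{Theorem}

\begin{proof}
Choose $\eta\in(0,1]$ with $(1+\eta)^3\rho^\alpha\le\theta^\alpha$, and put
\[
R:=L/\rho,\qquad R':=(1+\eta)^{-1/\alpha}R,\qquad\lambda:=(1+\eta)^{-3}R^\alpha\ge(L/\theta)^\alpha .
\]
Let $v:=R^{-2}\one_{(R',R)}$ and $h:=(I-\Pi_\lambda)v$. The norm $\|v\|_1$ is a positive constant independent of $L$. For large $L$, \eqref{Sasym} gives $\inf_{x>R'}S(x)>(1+\eta)\lambda$. By Proposition~\ref{P2}(d), $h=v$ on $(R',\infty)$, so $\|h\|_1\ge\|v\|_1$. By (c), $\|G(T)h\|_1\le Ce^{-\lambda T}$.

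Suppose that $L<R'$. By $H_4$, the functions $Q_z^nv$ with $n\ge1$ vanish beyond $\rho R=L$. Thus every term of \eqref{neu} with $f=v$ vanishes on $(L,R')$, and so does $h$. Whether or not $L<R'$, we conclude that $h\ge0$ on $(L,\infty)$. Hence $h_L:=h/\|h\|_1$ satisfies \eqref{opt}.

Now assume $H_3$. Let $z$ and $d$ be as in Proposition~\ref{P1}, and let $m=S/|S-z|$. For $f\in X^R$,
\[
x^{1-\sigma}|Q_zf(x)|\le\bar b\int_x^Ry^{1-\sigma}|f(y)|\,m(y)\frac{\dd y}y,\qquad\int_0^Rm(y)\frac{\dd y}y\le\frac{S_0R^\alpha}{\alpha d\lambda}\le\frac Cd .
\]
Since $x^{1-\sigma}v\le R^{-1-\sigma}$, iteration gives $x^{1-\sigma}|Q_z^nv|\le R^{-1-\sigma}(C/d)^n/n!$. Therefore
\[
x^{1-\sigma}\big|(B-z)^{-1}v(x)\big|\le R^{-1-\sigma}(d\lambda)^{-1}e^{C/d}.
\]
We insert this in \eqref{HS} and use \eqref{dbar}. The result is $x^{1-\sigma}|\Pi_\lambda v|\le CR^{-1-\sigma}$, which proves the pointwise bound.
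\end{proof}

It follows that, under $H_4$, inequality \eqref{main} is false for every $\theta>\rho$ and every $T>0$: test it with the functions $h_L$ built for a number in $(\rho,\theta)$. We do not decide the endpoint $\theta=\rho$.

The first and third properties in \eqref{opt} were obtained without $H_4$. Thus $G(T)$ is never bounded below on $X_1$. If the condition $g\ge0$ were dropped from \eqref{omega}, the supremum would be infinite for every $f_0$ and every $\epsilon>0$.

\subsection{Continuous dependence on the final state}
\begin{Corollary}\label{C1}
Assume $H_1$ and $H_2$, and let $f_0\in X_1^+$ and $T,\epsilon>0$. For $0<\theta<\rho$ and $L\ge L_0$,
\begin{align}\label{om1}
\omega(\epsilon;f_0)\le C\Big(\epsilon\,e^{T(L/\theta)^\alpha}+\int_L^\infty xf_0\dd x\Big).
\end{align}
In particular $\omega(\epsilon;f_0)\to0$ as $\epsilon\to0$, so $G(T)$ is a homeomorphism of $X_1^+$ onto its image. If $H_3$ and $H_4$ hold, then for $\theta>\rho$ and $L\ge L_0$,
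\begin{align}\label{om2}
\omega(\epsilon;f_0)\ge c\min\Big\{\epsilon\,e^{T(L/\theta)^\alpha},\ L^{1+\sigma}\operatorname*{ess\,inf}_{0<x<L}x^{1-\sigma}f_0(x)\Big\}.
\end{align}
The constants depend only on $S$, $b$, $\theta$ and, in \eqref{om2}, $\sigma$.
\end{Corollary}

\begin{proof}
For \eqref{om1}, apply Theorem~\ref{T2} to $h=g-f_0$ and use $h_-\le f_0$. For \eqref{om2}, let $s$ be its right-hand side and put $g:=f_0+sh_L$. If $c$ is small enough, Theorem~\ref{T3} shows that $g\ge0$ and $\|G(T)(g-f_0)\|_1\le\epsilon$. Finally, $\|g-f_0\|_1=s$.
\end{proof}

\begin{Corollary}[Exact moduli of continuity]\label{C2}
Assume $H_1$ and $H_2$, fix $T>0$ and $f_0\in X_1^+$, and put $\ell:=(T^{-1}\log(1/\epsilon))^{1/\alpha}$. The following bounds hold as $\epsilon\to0$, where $a>0$ and the conditions on $f_0$ refer to $x\to\infty$.
\begin{enumerate}
\item[(i)] If $f_0$ has bounded support, then $\epsilon\le\omega(\epsilon;f_0)\le C\epsilon$.
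\item[(ii)] If $f_0(x)=e^{-(a+o(1))x^\alpha}$, then $\omega(\epsilon;f_0)\le\epsilon^{\kappa+o(1)}$, where
\[
\kappa:=\frac{a\rho^\alpha}{a\rho^\alpha+T}.
\]
\item[(iii)] If $f_0(x)=e^{-(a+o(1))x^q}$ with $0<q<\alpha$, then $\omega(\epsilon;f_0)\le\exp\big(-(a\rho^q+o(1))\ell^q\big)$.
\item[(iv)] If $f_0(x)\asymp x^{-2-q}$ with $q>0$, then $\omega(\epsilon;f_0)\le C\ell^{-q}$.
\end{enumerate}
Suppose also that $H_3$ and $H_4$ hold and that $x^{1-\sigma}f_0$ has a positive lower bound on every interval $(0,L)$. Then equality holds in {\rm(ii)} and {\rm(iii)}, and $\omega(\epsilon;f_0)\asymp\ell^{-q}$ in {\rm(iv)}.
\end{Corollary}

\begin{proof}
In (i), take $L$ beyond the support of $f_0$ in \eqref{om1}. For the lower bound, add to $f_0$ any nonnegative function of mass $\epsilon$.

In (ii), the integral in \eqref{om1} is $e^{-(a+o(1))L^\alpha}$. Under the additional assumptions, so is the second entry of the minimum in \eqref{om2}. In both inequalities choose $L$ by $(a+T\theta^{-\alpha})L^\alpha=\log(1/\epsilon)$. This gives the exponent $a\theta^\alpha/(a\theta^\alpha+T)+o(1)$, and we let $\theta\to\rho$ from the respective side.

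In (iii) the same two quantities are $e^{-(a+o(1))L^q}$, and in (iv) they are comparable to $L^{-q}$. For the upper bounds take $L=\theta'\ell$ with $\theta'<\theta<\rho$. The first term of \eqref{om1} is then a positive power of $\epsilon$, which is negligible. For the lower bounds take $L=\theta\ell$ with $\theta>\rho$, so that the first entry in \eqref{om2} equals $1$. In (iii), finally let $\theta',\theta\to\rho$.
\end{proof}

\section{Convergence of the gradient descent method}\label{S5}
In this section we assume $H_1$ and $H_3$, and we write $K:=G(T)$. On the half-line the unweighted $L^2$ cost of \cite{Das} has to be modified, because $K$ is unbounded on $L^2(0,\infty)$. Indeed, $\one_{(n,n+1)}$ has $L^2$ norm $1$ and mass larger than $n$, and by \eqref{tail} half of this mass lies in a fixed bounded interval at time $T$. We therefore use
\[
\HH:=L^2\big((0,\infty);\varpi(x)\dd x\big),\qquad\varpi(x):=x^2(1+x)^2,\qquad J(g):=\tfrac12\|Kg-f^*\|_\HH^2 .
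\]
The Cauchy--Schwarz inequality gives $\|f\|_1\le\|f\|_\HH$.

\begin{Lemma}\label{L4}
The operator $K$ is bounded on $\HH$.
\end{Lemma}

\begin{proof}
It suffices to consider $f\ge0$ with bounded support. Put $u(x,t):=x\,G(t)f(x)$. Since $xb\le\bar b$, Duhamel's formula gives
\begin{align}\label{duh}
u(x,t)\le u(x,0)+\bar b\int_0^te^{-(t-s)S(x)}\int_x^\infty S(y)u(y,s)\frac{\dd y}y\dd s .
\end{align}
Take $R_1$ as in \eqref{tail} with $a_0=1/2$, and so large that $S(x)\ge x^\alpha/4$ for $x\ge R_1$. For such $x$, a dyadic decomposition and \eqref{tail} give
\[
\int_0^Te^{sx^\alpha/4}\int_x^\infty S(y)u(y,s)\frac{\dd y}y\dd s\le C\|f\|_1\sum_{j\ge0}(2^jx)^{\alpha-1}\int_0^\infty e^{-s(2^jx)^\alpha/4}\dd s\le\frac Cx\|f\|_1 .
\]
Thus $u(x,T)\le u(x,0)+Cx^{-1}e^{-Tx^\alpha/4}\|f\|_1$ for $x\ge R_1$. This bounds the part of $\|Kf\|_\HH$ that comes from $(R_1,\infty)$.

For $x<R_1$ and $t\le T$, the same estimate at $R_1$ shows that sizes $y>R_1$ contribute at most $C\|f\|_1$ to \eqref{duh}. For the other sizes we use Hardy's inequality, by which $u\mapsto\int_x^\infty u(y)\dd y/y$ is bounded on $L^2(0,\infty)$. It gives
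\[
\|u(t)\|_{L^2(0,R_1)}\le C\|f\|_\HH+C\int_0^t\|u(s)\|_{L^2(0,R_1)}\dd s .
\]
These norms are finite and continuous in $t$, because Hardy's inequality also makes $B$ bounded on each $\HH\cap X^R$. Gronwall's inequality completes the proof.
\end{proof}

The gradient of $J$ in $\HH$ is $\nabla J(g)=K^*(Kg-f^*)$. Equivalently, $\nabla J(g)=\varphi(\cdot,0)/\varpi$, where $\varphi$ solves \eqref{adj} in the sense of transposition with $\varphi(\cdot,T)=\varpi\,(Kg-f^*)$. We fix a step size $0<\varepsilon_0\le\|K\|_{\HH\to\HH}^{-2}$.

\subsection{The projected iteration}
\begin{Theorem}[Convergence with projection]\label{T4}
Assume $H_1$ and $H_3$. Let $f_0,g^0\in\HH$ be nonnegative, and let $f^*\in\HH$ satisfy $\|f^*-Kf_0\|_\HH\le\delta$. Define
\[
g^{k+1}:=\big(g^k-\varepsilon_0\nabla J(g^k)\big)_+ .
\]
Then for every $k\ge1$,
\begin{align}\label{rate}
\|g^k-f_0\|_1\le\omega\Big(2\delta+\frac{\|g^0-f_0\|_\HH}{\sqrt{\varepsilon_0k}}\,;\,f_0\Big).
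\end{align}
\end{Theorem}

\begin{proof}
We first recall the standard estimate for the cost (see \cite{BT}). The quadratic function
\[
\Psi(v):=J(v)+\frac1{2\varepsilon_0}\|v-g^k\|_\HH^2-\frac12\|K(v-g^k)\|_\HH^2
\]
satisfies $\Psi\ge J$ and has Hessian $\varepsilon_0^{-1}I$. Its minimizer over nonnegative $v$ is $g^{k+1}$. Hence $\Psi(v)\ge\Psi(g^{k+1})+(2\varepsilon_0)^{-1}\|v-g^{k+1}\|_\HH^2$ for $v\ge0$, and so
\[
J(g^{k+1})\le J(v)+\frac1{2\varepsilon_0}\Big(\|v-g^k\|_\HH^2-\|v-g^{k+1}\|_\HH^2\Big).
\]
The choice $v=g^k$ shows that $J(g^k)$ is nonincreasing. Choosing $v=f_0$ and summing gives $2J(g^k)\le\delta^2+\|g^0-f_0\|_\HH^2/(\varepsilon_0k)$. Therefore
\[
\|Kg^k-Kf_0\|_1\le\|Kg^k-f^*\|_\HH+\delta\le2\delta+\frac{\|g^0-f_0\|_\HH}{\sqrt{\varepsilon_0k}} .
\]
Since $g^k\ge0$, \eqref{rate} follows from \eqref{omega}.
\end{proof}

By Corollary~\ref{C1}, the error tends to zero as $\delta\to0$ and $k\to\infty$, with no relation between the two. Thus neither a penalty term nor a stopping rule is needed. For exact data, Corollary~\ref{C2} gives the rate $k^{-1/2}$ in case (i) and $k^{-\kappa/2+o(1)}$ in case (ii).

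\subsection{The iteration without projection}
The iteration in \cite{Das} contains no projection. We now show that omitting it can destroy these rates.

\begin{Theorem}[Logarithmic lower bound]\label{T5}
Let $b(x,y)=2/y$ for $x<y$, and $S(x)=x^\alpha$ with $\alpha>0$ and $2/\alpha\notin\mathbb N$. Let $f_0,g^0\in\HH$ be such that $(f_0-g^0)\varpi$ is integrable with nonzero integral. Let $f^*=Kf_0$ and $g^{k+1}:=g^k-\varepsilon_0\nabla J(g^k)$. Then there is $c>0$ such that
\[
\|g^k-f_0\|_1\ge c\,(\log k)^{-3/\alpha}\qquad\text{for all large }k .
\]
\end{Theorem}

\begin{proof}
This model is explicitly solvable \cite{ZM}, and we write some of its solutions as fractional derivatives. Put $\mu:=2/\alpha$ and fix an integer $n>\mu$. For $\psi\in C_c^\infty(1,2)$ and $\xi\ge0$ define
\[
\mathcal D\psi(\xi):=\int_0^\infty s^{n-\mu-1}\psi^{(n)}(\xi+s)\dd s .
\]
This function is continuous and vanishes for $\xi\ge2$. Leibniz's rule and one integration by parts give
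\[
\mathcal D(\xi\psi)(\xi)=\xi\,\mathcal D\psi(\xi)+\mu\int_0^\infty s^{n-\mu-1}\psi^{(n-1)}(\xi+s)\dd s=\xi\,\mathcal D\psi(\xi)-\mu\int_\xi^\infty\mathcal D\psi .
\]
In the variable $\xi=(x/L)^\alpha$, equation \eqref{eq} reads $\partial_tf=-L^\alpha\big(\xi f-\mu\int_\xi^\infty f\big)$. Hence $e_L(x):=\mathcal D\psi\big((x/L)^\alpha\big)$ evolves as
\[
G(t)e_L(x)=\mathcal D\big(e^{-tL^\alpha\xi}\psi\big)\big((x/L)^\alpha\big).
\]
Since $\psi$ is supported in $(1,2)$, it follows that
\begin{align}\label{small}
\|Ke_L\|_\HH\le CL^{5/2+n\alpha}e^{-TL^\alpha}\qquad\text{for }L\ge1 .
\end{align}
Fix $\psi\ge0$, not identically zero. Integrating by parts $n$ times and using $\mu\notin\mathbb N$, we find
\[
\mathcal D\psi(0)=\mu(\mu-1)\cdots(\mu-n+1)\int_1^2s^{-\mu-1}\psi(s)\dd s\ne0 .
\]

The residuals $r^j:=Kg^j-f^*$ satisfy $r^{j+1}=(I-\varepsilon_0KK^*)r^j$, so $\|r^j\|_\HH\le\|r^0\|_\HH$. Since $g^k-g^0=-\varepsilon_0K^*\sum_{j<k}r^j$,
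\[
|\langle g^k-g^0,e_L\rangle_\HH|\le\varepsilon_0k\,\|r^0\|_\HH\|Ke_L\|_\HH .
\]
Choose $L$ by $TL^\alpha=2\log k$. By \eqref{small} the right-hand side tends to zero as $k\to\infty$. On the other hand, dominated convergence gives
\[
\langle f_0-g^0,e_L\rangle_\HH\longrightarrow\mathcal D\psi(0)\int_0^\infty(f_0-g^0)\varpi\dd x\ne0 .
\]
Consequently, for large $k$,
\[
c\le|\langle f_0-g^k,e_L\rangle_\HH|\le\|f_0-g^k\|_1\,\sup_{x>0}x(1+x)^2|e_L(x)|\le CL^3\|f_0-g^k\|_1 .\qedhere
\]
\end{proof}

\section{Test cases}\label{S6}
We take $b(x,y)=2/y$ and $T=2$, as in \cite{Das}. Then $H_2$, $H_3$ and $H_4$ hold with $\rho=\sigma=1$. The statements below concern the continuous problem on the half-line. We do not analyse the truncated finite volume schemes of \cite{Das}.

\subsection{Test Case I (linear rate)}
Let $S(x)=x$ and $f_0(x)=e^{-x}$. Corollary~\ref{C2}(ii) gives
\[
\omega(\epsilon;f_0)=\epsilon^{1/3+o(1)} .
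\]
With exact data, the projected iteration has error at most $k^{-1/6+o(1)}$.

\subsection{Test Case II (quadratic rate)}
Let $S(x)=x^2$ and $f_0(x)=e^{-x}$. Corollary~\ref{C2}(iii) gives
\[
\omega(\epsilon;f_0)=\exp\Big(-(1+o(1))\sqrt{\tfrac12\log(1/\epsilon)}\Big).
\]
No H\"older estimate holds at this datum, even among nonnegative competitors. The two benchmarks of \cite{Das} therefore belong to different stability classes.

\subsection{Test Case III (cubic rate)}
Let $S(x)=x^3$ and $f_0=\one_{(0,1)}$, and start from $g^0=0$ with exact data. By Theorem~\ref{T4} and Corollary~\ref{C2}(i), the projected iteration has error at most $Ck^{-1/2}$. By Theorem~\ref{T5}, the same iteration without the projection has error at least $c/\log k$ for all large $k$.

\end{document}
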